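# Ordinal Embedding Without Smoothness: An Optimal Landmark Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Landmark methods for ordinal embedding fix the positions of $m$ sampled objects in $\mathbb{R}^d$ and locate each further object from triplet comparisons. Anderton and Aslam bound the error by $(cd/m)\ln(m/\delta)$, for smooth densities with connected support and an unspecified constant $c$. Using the same $O(d\log m)$ triplets per object, we prove a bound for every distribution of diameter at most $D$. The typical error is at most an absolute constant times
$$\frac{\sqrt d\,D^2}{m\max(W,\,D/\sqrt m)},$$
where $W$ is the observed width of the landmarks. For $\log m\lesssim d\lesssim m/\log m$ and widths up to order $D/\sqrt d$, no method improves on this by more than a constant factor, even with all triplets. We also show that the rate $(\log m)/m$ is attainable uniformly over distributions exactly when $d\le2$, and that $m^{-2}$ is attainable for each distribution with a density.

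## 1. Introduction

Ordinal embedding asks for positions in $\mathbb{R}^d$ for objects that we can observe only through *triplets*: is $a$ closer to $b$ or to $c$? On large collections it is natural to embed $m$ sampled *landmarks* first and then place the other objects one at a time. We study the accuracy of this second phase.

The LLOE method of Anderton & Aslam (2019) chooses $O(d)$ *anchors* among the landmarks by farthest-first traversal. Binary search then confines a new object $x$ to a thin shell around each anchor. Their main theorem assumes known landmark positions and a Lipschitz-smooth measure on a bounded, connected set. It states that, with probability at least $1-\delta$, any $\hat x$ lying in all the shells satisfies
$$\|x-\hat x\|<\frac{cd}{m}\ln\frac m\delta. \tag{1}$$
They name two remaining obstacles: high dimension, and gaps between clusters. Bound (1) addresses neither, since it excludes gaps and does not say how $c$ depends on the distribution.

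We make three contributions. (i) We remove the smoothness, density and connectivity assumptions, remove the factor $\ln m$, and replace $cd$ by an explicit multiple of $\sqrt d$ (Theorem 2). (ii) We show that the new bound is optimal in high dimension (Theorem 5), and that its worst-case exponent is within $1/(2^d-2)$ of optimal in fixed dimension (Theorem 6). (iii) We obtain faster rates, at the same order of query cost, in the plane and for distributions with a density (Theorems 3 and 4).

**Our Algorithm.** Distribution-Free Landmark Ordinal Embedding (DF-LOE) keeps the binary searches of LLOE. It changes how the anchors are selected, and it replaces shell intersection by a convex program.

Like (1), our guarantees take the landmark positions as given. Anchor selection happens once and uses no triplets, but we do not claim that it runs in time polynomial in $d$.

### 1.1. Related Work

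Davenport (2013) gives a convex method for placing a point from comparisons with known landmarks. Arias-Castro et al. (2023) prove that the location is determined in the limit if the landmarks become dense in an open set, but give no rate. Massimino & Davenport (2021) obtain rates for independent Gaussian pairs of landmarks. Ghosh et al. (2019) analyze a landmark method under a parametric noise model. To our knowledge, no earlier rate for this placement problem covers arbitrary distributions.

When all positions are unknown, Arias-Castro (2017) bounds the error in terms of how densely the sample fills a connected open set. Ellenberg & Jain (2019) find the optimal exponent on the line using progression-free sets. They identify isosceles-free sets as the obstruction in higher dimension, and they suggest an inverse-square rate for uniform samples. Our lower bounds build on their idea. We also use the sets of Behrend (1946) and Straus's observation that $\mathbb{R}^L$ contains $2^L$ isosceles-free points with $2^L-1$ distances (see Erdős Problem 657). For recent work on such sets see Korsky (2026). We use them only as a tool.

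Our upper bounds combine several known techniques. Linearization is standard in trilateration, where Arias-Castro et al. (2020) prove perturbation bounds involving a width. Maximum-volume subsets are the barycentric spanners of Awerbuch & Kleinberg (2008). Lemma 3 is an affine version of oversampled maximum-volume bounds such as those of Neumayer & Ullrich (2026). Lemma 2 combines Khintchine's inequality with the sparsifiers of Reis & Rothvoss (2026). Our deletion arguments are classical leave-one-out arguments, and the planar recursion is in the spirit of Jones (1990).

## 2. Shells and Anchors

Let $\mu$ be any Borel probability measure on $\mathbb{R}^d$ whose support has diameter at most a known number $D$. This includes the empirical measure of any finite dataset. Let $m\ge2$ be even. The landmarks are $m$ independent draws from $\mu$, split into halves $S_0$ and $S_1$. The new object $x$ is one more independent draw.

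A query $(a,b,c)$ on any three of these objects returns the sign of $\|a-b\|-\|a-c\|$, which may be zero. A *method* is any randomized procedure that sees the landmark positions and query answers, and outputs a point $\hat x$. The *width* of the landmarks is
$$W=\min_{\|u\|=1}\ \max_{a,b\in S_0}\langle u,a-b\rangle .$$

### 2.1. Triplet Selection

Anchors come from $S_0$ and shell boundaries from $S_1$. For an anchor $a$, consider the values $\|s-a\|^2$ with $s\in S_1$. Let $t_a^-$ be the largest one that is at most $\|x-a\|^2$, or $0$ if there is none. Let $t_a^+$ be the smallest one that is at least $\|x-a\|^2$, or $D^2$ if there is none. Binary search finds both with $O(\log m)$ queries. We call $g_a=t_a^+-t_a^-$ the *thickness* of the shell.

For a nonempty anchor set $A$, define
$$F=\{y:\ \exists\,\tau\ge0\ \text{ such that }\ t_a^-\le\|y-a\|^2+\tau\le t_a^+\ \text{ for all }a\in A\}.$$
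Taking $\tau=0$ shows that $F$ contains the intersection of the shells, and hence $x$. It is also convex: with $t=\|y\|^2+\tau$, the constraints are linear in $(y,t)$, apart from $t\ge\|y\|^2$. We will bound the worst error over this set,
$$\operatorname{err}(x)=\max_{y\in F}\|x-y\|.$$

### 2.2. Geometric Insights

Each feasible point gives an affine function that is small on the anchors.

**Lemma 1 (Affine residual).** *Let $y\in F$ with witness $\tau$. The function $f(z)=\|y-z\|^2+\tau-\|x-z\|^2$ is affine, and*
$$|f(a)|\le g_a\ \ (a\in A),\qquad \|\nabla f\|=2\|x-y\|,\qquad f(x)\ge\|x-y\|^2.$$

Indeed, the terms $\|z\|^2$ cancel, and both $\|y-a\|^2+\tau$ and $\|x-a\|^2$ lie in $[t_a^-,t_a^+]$.

We can therefore bound the error through the gradient of $f$ or through its value at $x$. The first works well for wide data, and the second works however flat the data are. Each needs its own anchors. The next two lemmas, and all the theorems, are proved in the appendix.

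**Lemma 2 (Width anchors).** *There is a probability vector $\omega$ on $S_0$, with $O(d)$ nonzero entries, such that every affine $f$ satisfies*
$$W\|\nabla f\|\le6\sqrt{3d}\,\sum_a\omega_a|f(a)|.$$

Now fix an integer $0\le k\le d$. For a finite set $T$, let $V(T)$ be its best affinely independent subset with at most $2(k+1)$ points. We prefer more points, then larger simplex volume, and break the remaining ties lexicographically.

**Lemma 3 (Volume anchors).** *Suppose $T$ lies within distance $\rho$ of a $k$-dimensional affine subspace. Then every $z\in T$ and every affine $f$ satisfy*
$$f(z)\le\sum_{a\in V(T)}|f(a)|+2\rho\|\nabla f\|.$$

## 3. Distribution-Free Ordinal Embedding

DF-LOE uses both kinds of anchors. By default $k=d$, so that $\rho=0$.

**Algorithm 1** DF-LOE

```
input: embedded landmarks S0 and S1, diameter bound D, parameter k
{Anchor Phase}
A ← V(S0) ∪ support(ω), with ω from Lemma 2
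{Placement Phase}
for each remaining object x (in parallel) do
  for each a in A do
    find the shell around a containing x by binary search in S1
  output any point of the convex set F
```

Each object costs $O(d\log m)$ triplets and one convex program with $d+1$ variables and $O(d)$ constraints.

## 4. Convergence of DF-LOE

**Bounding shell thickness.** Without smoothness, the thickest shell need not shrink, because it may span a gap between clusters. However, a new object rarely falls in such a shell. We therefore bound the thickness of the shell that $x$ occupies. Write $\mathbb{E}_x$ for expectation over $x$ with the landmarks held fixed.

**Theorem 1 (Mean shell thickness).** *Condition on $S_0$, fix a probability vector $\omega$ on it, and put $G=\sum_a\omega_a\mathbb{E}_x\,g_a$. Then $\mathbb{E}G\le4D^2/m$. Moreover, $G\le(8D^2/m)\ln(2/\delta)$ with probability at least $1-\delta$.*

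**Bounding embedding quality.** Our main result is expressed through the rate
$$\Delta(w)=\frac{\sqrt d\,D^2}{m\max(w,\,D/\sqrt m)}.$$

**Theorem 2 (Distribution-free accuracy).** *For every $\mu$ and every $\delta\in(0,1)$, DF-LOE satisfies the following.*

*(a) With probability at least $1-\delta$ over the landmarks,*
$$W\cdot\mathbb{E}_x\operatorname{err}(x)\le\frac{42\sqrt d\,D^2}{m}\ln\frac2\delta .$$

*(b) If the support of $\mu$ lies within distance $\rho$ of a $k$-dimensional affine subspace, the anchors $V(S_0)$ alone give*
$$\mathbb{E}\operatorname{err}(x)^2\le\frac{32(k+1)D^2}{m}+16\rho^2 .$$

*(c) For $k=d$, with probability at least $1-\delta$ over the landmarks and $x$,*
$$\operatorname{err}(x)\le29\,\Delta(W)/\delta .$$

If the support of a fixed $\mu$ affinely spans $\mathbb{R}^d$, then $W$ converges almost surely to the positive width of that support. The rate is then $1/m$ at every fixed confidence level, whatever gaps, atoms or singular parts $\mu$ has. The bounds in (a) and (c) can be computed from the landmarks before any query is made. Part (b) needs only $2(k+1)$ anchors and does not involve the ambient dimension.

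**On the Failure Probability.** For a single object, the factor $1/\delta$ cannot be replaced by a logarithm. Put mass $1/m$ on $\theta\in\{0.1,0.4\}$ and split the rest between $0$ and $1$. Both values of $\theta$ give the same triplets. For one of them, any given method errs by at least $0.15$ with probability at least $1/(8m)$.

A similar issue affects (1) if its hypothesis means only that the density is Lipschitz. Take the density $2t$ on $[0,1]$ and $\eta=m^{-1/2}$. With probability asymptotic to $3e^{-4}/m$, exactly one landmark lies in $[0,2\eta]$, it lies below $\eta$, and $x\in(\eta,2\eta)$. The shells around the two extreme landmarks then admit that whole interval, which is much longer than $(\ln m)/m$.

When a uniform bound on shell thickness is available, our anchors can use it. Inequality (2) in the appendix gives $W\operatorname{err}(x)\le3\sqrt{3d}\max_a g_a$ for every $x$ in the support.

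**On Adaptive Triplets.** In the plane, choosing the anchors separately for each object removes the dependence on $W$ at the cost of a logarithm.

**Theorem 3 (Planar data).** *For $d\le2$ there is a method using $O(\log m)$ triplets such that $\mathbb{E}\|x-\hat x\|\le CD(\ln m)/m$ for every $\mu$, where $C$ is absolute.*

When a density exists, bisectors of landmark pairs refine $F$ further. No regularity of the density is needed, so the next theorem improves the exponent in the setting of (1).

**Theorem 4 (Arbitrary densities).** *With $O(d\log m)$ further triplets, and without knowing $\mu$, one can choose $\hat x\in F$ so that for every $\mu$ with a Lebesgue density,*
$$\lim_{K\to\infty}\limsup_{m\to\infty}\Pr\big(\|x-\hat x\|>K/m^2\big)=0 .$$
*For every such $\mu$ and every method, $\lim_{\kappa\to0}\sup_m\Pr(\|x-\hat x\|<\kappa/m^2)=0$.*

## 5. Lower Bounds for All Methods

DF-LOE uses few of the available triplets. In the worst case the others help very little.

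The hard instances start from a set in which the squared distances from each point are distinct integers. We move each point slightly up or down in a new direction. The triplets do not change, so the direction taken by an unsampled point stays hidden. Giving each of about $d/3$ clusters its own direction produces the factor $\sqrt d$.

**Theorem 5 (Optimality).** *Let $d\ge3\log_2(4m)$, $m\ge8d\ln(200d)$ and $0\le w\le D/(12\sqrt d)$. For every method, with any number of queries, there is a $\mu$ of diameter at most $D$ such that*
$$\Pr(W\ge w)\ge0.99\qquad\text{and}\qquad\Pr\big(\|x-\hat x\|\ge10^{-4}\Delta(w)\big)\ge1/8 .$$

By Theorem 2(c), whenever $\Pr(W\ge w)\ge0.99$, the error of DF-LOE exceeds $290\Delta(w)$ with probability at most $0.11<1/8$. So in this range $\Delta(w)$ is the minimax rate in $m$, $d$, $D$ and $w$ simultaneously. The range includes, for example, $d=300$ and $m=30{,}000$.

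**Theorem 6 (Fixed dimension).** *Fix $d\ge2$. For all large $m$ and every method, there is a $\mu$ of diameter at most $D$ such that, with probability at least $1/4$,*
$$\|x-\hat x\|\ge D\,m^{-\frac12-\frac1{2^d-2}}\,e^{-C_d\sqrt{\ln m}} .$$

For $d=2$ the exponent is $1$, matching Theorem 3. For $d=3$ it is $2/3$, and it approaches the exponent $1/2$ of Theorem 2 exponentially fast. In particular, at fixed $\delta<1/4$, a bound like (1) with $c$ depending only on $d$, $D$ and $\delta$ is attainable over all distributions exactly when $d\le2$.

## 6. Final Thoughts

Once the landmarks are embedded, gaps between clusters do not prevent accurate placement. The worst-case rate is governed by how flat the data are relative to their diameter, and in high dimension $O(d)$ well-chosen anchors attain it.

We have not determined the worst-case exponent for fixed $d\ge3$, which lies between $1/2$ and $1/2+1/(2^d-2)$. Theorem 5 does not cover widths above $D/(12\sqrt d)$. Practical anchor selection and an empirical comparison with LLOE also remain to be done.

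## References

Anderton, J. and Aslam, J. Scaling up ordinal embedding: A landmark approach. *ICML*, 2019.

Arias-Castro, E. Some theory for ordinal embedding. *Bernoulli*, 2017.

Arias-Castro, E., Berenfeld, C., and Kane, D. Theoretical foundations of ordinal multidimensional scaling, including internal and external unfolding. arXiv:2310.00211, 2023.

Arias-Castro, E., Javanmard, A., and Pelletier, B. Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. *JMLR*, 2020.

Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *JCSS*, 2008.

Behrend, F. A. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.

Davenport, M. A. Lost without a compass: Nonmetric triangulation and landmark multidimensional scaling. *CAMSAP*, 2013.

Ellenberg, J. S. and Jain, L. Convergence rates for ordinal embedding. arXiv:1904.12994, 2019.

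Erdős Problem 657. erdosproblems.com/657.

Ghosh, N., Chen, Y., and Yue, Y. Landmark ordinal embedding. *NeurIPS*, 2019.

Jones, P. W. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 1990.

Korsky, S. Avoiding isosceles triangles in the integer grid. arXiv:2611.35008, 2026.

Massimino, A. K. and Davenport, M. A. As you like it: Localization via paired comparisons. *JMLR*, 2021.

Neumayer, S. and Ullrich, T. A sharp bound for sampling widths in the uniform norm: kernel D-optimal designs and oversampling. arXiv:2609.15556, 2026.

Pollack, R. and Roy, M.-F. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.

Reis, V. and Rothvoss, T. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

## Appendix

### A. Anchors

**Proof of Lemma 2.** The convex set $\operatorname{conv}S_0-\operatorname{conv}S_0$ has support function at least $W$ on unit vectors, so it contains the centered ball of radius $W$. For each $u\in\{\pm d^{-1/2}\}^d$ we can therefore write
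$$Wu=\sum_{a\in S_0}(\alpha_a(u)-\beta_a(u))\,a$$
with probability vectors $\alpha(u)$ and $\beta(u)$. For affine $f$ this gives
$$W|\langle\nabla f,u\rangle|\le\sum_a(\alpha_a(u)+\beta_a(u))\,|f(a)|.$$
Take $u$ uniform and put $Z=\langle\nabla f,u\rangle$. Then $\mathbb{E}Z^2=\|\nabla f\|^2/d$ and $\mathbb{E}Z^4\le3(\mathbb{E}Z^2)^2$, so Hölder's inequality gives $\mathbb{E}|Z|\ge\|\nabla f\|/\sqrt{3d}$. The probability vector $\pi=\mathbb{E}(\alpha+\beta)/2$ thus satisfies
$$W\|\nabla f\|\le2\sqrt{3d}\sum_a\pi_a|f(a)|.$$

Theorem 1 of Reis & Rothvoss (2026) states the following. For any real matrix $M$ with $N$ columns and any $0<\varepsilon\le1$, there is a nonnegative diagonal matrix $\Lambda$ with $O(N/\varepsilon^2)$ nonzero entries such that, for all $v$,
$$(1-\varepsilon)\|Mv\|_1\le\|\Lambda Mv\|_1\le(1+\varepsilon)\|Mv\|_1 .$$
Apply it with rows $\pi_a(a,1)$ and $\varepsilon=1/2$, and put $\omega'_a=\Lambda_{aa}\pi_a$. Then $\sum_a\pi_a|f(a)|\le2\sum_a\omega'_a|f(a)|$ for all affine $f$. Taking $f\equiv1$ shows that $\sum_a\omega'_a\in[1/2,3/2]$. Normalizing $\omega'$ gives $\omega$. ∎

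**Proof of Lemma 3.** Write $V=V(T)$. If $|V|=1$, then $T$ is a single point and the claim is trivial. Otherwise let $z'$ be the orthogonal projection of $z$ onto $\operatorname{aff}V$, and let $\lambda_a(z)$ be the barycentric coordinates of $z'$. Let $h_a$ be the distance from $a$ to $\operatorname{aff}(V\setminus\{a\})$, and put $h=\min_ah_a$. Each $\lambda_a$ is affine on $\mathbb{R}^d$, with $\|\nabla\lambda_a\|=1/h_a$.

Replacing $a$ by $z\in T$ cannot increase the volume. Hence
$$\lambda_a(z)^2h_a^2+\|z-z'\|^2=\operatorname{dist}\big(z,\operatorname{aff}(V\setminus\{a\})\big)^2\le h_a^2 .$$
So $|\lambda_a(z)|\le1$ and $\|z-z'\|\le h$. Since $f(z)=\sum_a\lambda_a(z)f(a)+\langle\nabla f,z-z'\rangle$, it remains to show that $\|z-z'\|\le2\rho$.

If $|V|<2(k+1)$, then $z=z'$, because otherwise $z$ could be added to $V$. So let $|V|=2(k+1)$, and let $\Pi$ be the orthogonal projection onto the given $k$-dimensional subspace. The $V\times V$ matrix $M_{ab}=\lambda_a(\Pi b)$ has rank at most $k+1$. Therefore $I-M$ is the identity on a subspace of dimension at least $k+1$, and its nuclear norm is at least $k+1$.

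On the other hand, $(I-M)_{ab}=\langle\nabla\lambda_a,b-\Pi b\rangle$. The nuclear norm of a product is at most the product of the Frobenius norms, so $k+1\le2(k+1)\rho/h$. Thus $h\le2\rho$. ∎

### B. Convergence

**Proof of Theorem 1.** Fix $a\in S_0$. Let $\nu$ be the law of $\|s-a\|^2$ for $s\sim\mu$, so that $S_1$ supplies $m/2$ independent samples from $\nu$. The thickness $g_a$ is the Lebesgue measure of the set of $z\in[0,D^2]$ for which the closed interval between $z$ and $\|x-a\|^2$ contains no sample. By Fubini's theorem,
$$\mathbb{E}_x\,g_a\le\int_0^{D^2}(U_z^++U_z^-)\,dz,$$
where $U_z^+=\nu\{t\ge z:[z,t]\text{ contains no sample}\}$ and $U_z^-$ is defined symmetrically.

For $0<u<\nu[z,\infty)$, let $t_u=\inf\{t:\nu[z,t]\ge u\}$. Then $\nu[z,t_u)\le u\le\nu[z,t_u]$, so a sample in $[z,t_u]$ forces $U_z^+\le u$. Hence
$$\Pr(U_z^+>u)\le(1-u)^{m/2}\le e^{-mu/2}.$$
For larger $u$ the probability is zero. The same bound holds for $U_z^-$. It follows that $\mathbb{E}U_z^\pm\le2/m$ and $\mathbb{E}\exp(mU_z^\pm/4)\le2$.

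Now $G/(2D^2)$ is at most an average of these variables over $a$, $z$ and the sign. This gives $\mathbb{E}G\le4D^2/m$. By Jensen's inequality it also gives $\mathbb{E}\exp(mG/(8D^2))\le2$, and Markov's inequality finishes the proof. ∎

**Proof of Theorem 2.** (a) Lemmas 1 and 2 give
$$W\operatorname{err}(x)\le3\sqrt{3d}\,\sum_a\omega_ag_a. \tag{2}$$
Since $\omega$ depends only on $S_0$, Theorem 1 applies, and $24\sqrt3<42$.

(b) Let $\mathcal{E}$ be the event that $V(S_0\cup\{x\})=V(S_0)$. The map $V$ selects the best subset under a fixed total order. Deleting a draw can therefore change its value only if that draw is the sole copy of a selected point. At most $2(k+1)$ of the $m/2+1$ exchangeable draws have this property, so $\Pr(\mathcal{E}^c)\le4(k+1)/m$.

On $\mathcal{E}$, Lemma 1 and Lemma 3 with $T=S_0\cup\{x\}$ give
$$\operatorname{err}(x)^2\le\sum_{a\in V(S_0)}g_a+4\rho\operatorname{err}(x),$$
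and hence $\operatorname{err}(x)^2\le2\sum_{a\in V(S_0)}g_a+16\rho^2$. In every case $\operatorname{err}(x)\le2D$, because all of $F$ lies within $D$ of any anchor. By Theorem 1,
$$\mathbb{E}\operatorname{err}(x)^2\le2\cdot2(k+1)\frac{4D^2}{m}+16\rho^2+4D^2\cdot\frac{4(k+1)}m .$$

(c) Inequality (2) and Theorem 1 give $\mathbb{E}[W\operatorname{err}(x)]\le21\sqrt dD^2/m$. Part (b) with $k=d$ and $\rho=0$ gives $\mathbb{E}\operatorname{err}(x)\le8D\sqrt{d/m}$. Therefore
$$\mathbb{E}\big[\operatorname{err}(x)\max(W,D/\sqrt m)\big]\le29\sqrt d\,D^2/m .$$
Apply Markov's inequality. ∎

### C. Planar Data

**Proof of Theorem 3.** Put $J=\lceil\log_2m\rceil$ and $\varepsilon=1/(4\sqrt J)$. Given a finite planar set, build a tree with that set as its root. A node $U$ is a *small leaf* if it is a single point or has depth $J$. Otherwise choose a diametral pair $p,q\in U$ and a point $r\in U$ farthest from the line $pq$, breaking ties lexicographically. Put $\ell=\|p-q\|$. If $r$ is farther than $\varepsilon\ell$ from the line, $U$ is a *fat leaf*. If not, its children are $\{z\in U:\|z-p\|\le\|z-q\|\}$ and the rest of $U$.

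Each child lies in a rectangle with sides $\ell/2$ and $2\varepsilon\ell$, so its diameter is at most $(\ell/2)\sqrt{1+1/J}$. A node at depth $j$ thus has diameter at most $2D\cdot2^{-j}$. The diameters sum to at most $2D$ over the leaves, and to at most $2D(J+1)$ over all nodes.

The method builds this tree on all $m$ landmarks and routes $x$ with the queries $(x,p,q)$. At a small leaf it outputs any point of the leaf. At a fat leaf it computes $F$ for the anchors $p,q,r$, using all landmarks as shell boundaries. It then projects a point of $F$ onto the closed disc of radius $\ell$ around $p$. This takes $O(\log m)$ queries.

By exchangeability, it suffices to fix $m+1$ draws, place each using the other $m$, and show that the errors sum to $O(DJ)$. Build the tree on all $m+1$ points. Call a draw *pivotal* if its position is unrepeated and serves as $p$, $q$ or $r$ at some node.

For a pivotal draw, let $U$ be the highest such node. The run without that draw makes the same choices above $U$, so it reaches $U$ with that draw removed. Its error is at most $2\operatorname{diam}U$. Each node accounts for at most three such draws, so their errors sum to at most $12D(J+1)$.

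For any other draw, the run follows its path in the full tree, with the same $p,q,r$ throughout. At a small leaf its error is at most $2D/m$, so these draws contribute $O(D)$.

At a fat leaf the draw lies in the disc, so the projection does not increase its error. The least width of the triangle $pqr$ is the altitude on its longest side $pq$, which exceeds $\varepsilon\ell$. By Lemma 1 the error is at most $(g_p+g_q+g_r)/(2\varepsilon\ell)$.

For each of the three anchors, sort the draws of the leaf by squared distance, $t_1\le\dots\le t_N\le\ell^2$, and set the last one aside. The nonpivotal draws set aside have total error at most $6\ell$. The $i$th draw, for $i<N$, has thickness at most $t_{i+1}-t_{i-1}$, where $t_0=0$. These differences sum to at most $2\ell^2$. The leaf therefore contributes at most $(6+3/\varepsilon)\ell$, and all fat leaves together contribute $O(D\sqrt J)$. ∎

### D. Arbitrary Densities

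**Proof of Theorem 4.** *The method.* Let $\sigma_t=D(2/3)^t$, and let $t^*$ be the first index with $\sigma_{t^*}\le D/m^2$. Start with the largest $t\le t^*$ for which some axis-parallel cube $Q$ of half-side $\sigma_t$ contains $F$. By Theorem 2(b), this starting half-side tends to zero in probability.

Suppose $Q$ has center $c$ and half-side $\sigma$. A landmark pair $(a,b)$ *cuts coordinate $j$* if every $y\in Q$ with $y_j\le c_j-\sigma/3$ is strictly closer to $a$, and every $y\in Q$ with $y_j\ge c_j+\sigma/3$ is strictly closer to $b$. The query $(x,a,b)$ then excludes an outer third of $Q$.

If every coordinate has a cutting pair, $d$ queries give a cube of half-side $2\sigma/3$ containing $x$. Repeat until some coordinate has no such pair or $t=t^*$. Output a point of $Q\cap F$. This takes $O(d\log m)$ queries.

*Cutting pairs exist.* Let $\phi$ be the density. For $\mu$-almost every $x$ there is $\alpha>0$ such that $x$ is a Lebesgue density point of $E=\{\phi\ge\alpha\}$. Fix such an $x$ and take it as the origin. Constants below may depend on $x$, $\mu$ and $d$.

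Parametrize pairs by
$$a=z+(\tau-s)u,\qquad b=z+(\tau+s)u,$$
where $\|u\|=1$, $z\perp u$ and $s>0$. Then $da\,db=2^ds^{d-1}\,ds\,dz\,d\tau\,du$, and the bisector is $\{y:\langle u,y\rangle=\tau\}$.

Fix a small $r>0$. Take $\sigma\le r/8$, a coordinate $j$, and one of the $20$ equal subintervals $I$ of $[-\sigma,\sigma]$. Let $\Gamma$ be the set of pairs in $E\times E$ with
$$\|u-e_j\|\le\frac1{20\sqrt d},\qquad\tau\in I,\qquad\|z\|\le\frac r4,\qquad\frac r4\le s\le\frac r2 .$$
Any cube $Q\ni0$ of half-side $\sigma$ has $c_j\in I$ for some $I$. Each pair in the corresponding $\Gamma$ cuts coordinate $j$, because $|(\langle u,y\rangle-\tau)-(y_j-c_j)|\le\sigma/5$ on $Q$.

For fixed $(u,\tau)$, the points $(z,s)$ range over a cylinder whose volume is a fixed multiple of $r^d$. The maps to $a$ and to $b$ are isometries from this cylinder into the ball $B(0,r)$. Since $0$ is a density point, we can choose $r$ so that $a,b\in E$ on at least half of every such cylinder. Hence $\Gamma$ has volume $|\Gamma|=\Theta(\sigma)$.

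On $\Gamma$ we have $\big|\|b\|^2-\|a\|^2\big|=4s|\tau|\le2r\sigma$, and both norms lie in $[r/8,r]$. So each section of $\Gamma$ with $a$ or $b$ fixed has volume $O(\sigma)$.

Put $\psi(a,b)=1/(\phi(a)\phi(b))$ on $\Gamma$ and $\psi=0$ elsewhere. Then $\mathbb{E}\psi=|\Gamma|$ and $\mathbb{E}\psi^2=O(\sigma)$. Both $\mathbb{E}[\psi\mid a]$ and $\mathbb{E}[\psi\mid b]$ are uniformly $O(\sigma)$. The sum $Z=\sum_{a\in S_0,\,b\in S_1}\psi(a,b)$ therefore has mean $\Theta(m^2\sigma)$ and variance $O(m^2\sigma+m^3\sigma^2)$. By Chebyshev's inequality,
$$\Pr(Z=0)=O\Big(\frac1{m^2\sigma}+\frac1m\Big).$$

Sum this over $j$, $I$ and all $\sigma_t\in[K/m^2,r/8]$. The total is $O(1/K+(\log m)/m)$. Outside these events, and provided the starting half-side is at most $r/8$, the final error is at most $2\sqrt d\max(K,D)/m^2$. Integrate over $x$, and let $m\to\infty$ and then $K\to\infty$. Bounded convergence gives the first claim.

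*The lower bound.* Fix the landmarks and the method's random seed. All answers are determined by the signs of $O(m^2)$ polynomials in $x$ of degree at most two. Any $N$ such polynomials on $\mathbb{R}^d$ have $O_d(N^d)$ sign patterns (Pollack & Roy, 1993). So there are $O_d(m^{2d})$ possible outputs, and the points within $\kappa/m^2$ of them have volume $O_d(\kappa^d)$. By absolute continuity, their $\mu$-measure tends to zero uniformly as $\kappa\to0$. ∎

### E. Lower Bounds

**Lemma 4 (Separated distances).** *Let $p_1,\dots,p_L$ be primes, not necessarily distinct, and put $M_j=p_1\cdots p_{j-1}$. Let $B_j\subseteq\{0,\dots,\lfloor p_j/2\rfloor\}$ contain no nonconstant three-term progression. In the set $P=\prod_j\sqrt{M_j}\,B_j\subset\mathbb{R}^L$, the squared distances from any one point are distinct integers.*

*Proof.* Let $a,b,c\in P$ have digits $a_j,b_j,c_j\in B_j$, with $b\ne c$. Squared distances are clearly integers, and
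$$\|a-b\|^2-\|a-c\|^2=\sum_jM_j(b_j-c_j)(b_j+c_j-2a_j).$$
At the first $j$ with $b_j\ne c_j$, both bracketed factors are nonzero and smaller than $p_j$ in absolute value. That term is not divisible by $M_jp_j$. All later terms are, and all earlier terms vanish. So the sum is nonzero. ∎

Both lower bounds use the following observation. Suppose $\mu$ has finitely many labeled atoms with fixed masses. Some atoms carry independent uniform signs, each of which selects one of two positions at distance $2h$ for its own atom. Suppose all query answers depend only on the labels.

If $x$ is a signed atom that is not among the landmarks, its sign is independent of everything the method sees. The error is then at least $h$ with conditional probability at least $1/2$. By averaging, the resulting overall probability of error is attained by some fixed choice of signs.

**Proof of Theorem 5.** *Parameters.* Put $q=\lfloor d/3\rfloor$, which is at least $d/4$ because $d\ge9$. Choose $R=2^L$ with $2m\le qR<4m$. Then $L\le d/3$ and $2\le R\le16m/d$. Lemma 4 with $p_j=2$ and $B_j=\{0,1\}$ gives a set $P\subset\mathbb{R}^L$ with $0\in P$, $|P|=R$ and squared diameter $R-1$.

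Place $P$ in the first $L$ coordinates of $\mathbb{R}^d$. Let $u_1,\dots,u_q,v_1,\dots,v_q$ be further distinct coordinate vectors. Let $H$ be the least number with $H\ge6w\sqrt{Rd}/D$ and $H^2\in\mathbb{Z}+\frac12$. Then $\frac12\le H^2\le R/4+1\le R$. Put $h=1/(16H)$.

*The distribution.* For $1\le c\le q$, cluster $c$ consists of:

- a *base* $\sqrt R\,u_c$;
- a *mast* $\sqrt R\,u_c+Hv_c$;
- the *light* atoms $\sqrt R\,u_c+p+\xi_{c,p}hv_c$ for $p\in P\setminus\{0\}$, with signs $\xi_{c,p}=\pm1$.

Add the *outposts* $\pm3\sqrt R\,e$ for each of the $d-q$ coordinate vectors $e$ other than the $v_c$. There are $2d$ bases, masts and outposts, and each receives mass $1/(4d)$. The light atoms share the remaining mass $1/2$ equally. All atoms have norm at most $3\sqrt R$, so the diameter is at most $6\sqrt R$.

*The answers ignore the signs.* If $h$ were zero, the squared distances from any atom to the atoms of its own cluster would be distinct multiples of $1/2$. This follows from Lemma 4 and the choice of $H$. The displacements change each of them by at most $\max(4h^2,\,2Hh+h^2)<1/4$, so their order is preserved. All of them remain below $2R$.

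Every squared distance from a cluster atom to an atom outside that cluster is at least $2R$. Finally, the distance between two atoms that do not share a cluster is independent of the signs, since only cluster $c$ has a component along $v_c$. So every query answer depends only on the labels.

*Width.* With probability at least $1-2d\,e^{-m/(8d)}\ge0.99$, the set $S_0$ contains every base, mast and outpost. Its differences then include a vector of length at least $H$ along each coordinate axis. Hence its width is at least $H/\sqrt d$.

*Error.* There are $q(R-1)\ge m$ light atoms, so each has mass at most $1/(2m)$. With probability at least $1/4$, the object $x$ is light and is not among the landmarks. For some fixed signs, the error is therefore at least $h$ with probability at least $1/8$.

Rescale by $D/(6\sqrt R)$. The diameter becomes at most $D$, and the width bound becomes at least $w$. We have $\sqrt R\le4\sqrt{m/d}$ and
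$$H\le1+24w\sqrt m/D\le25(\sqrt m/D)\max(w,D/\sqrt m).$$
The error bound becomes $D/(96H\sqrt R)\ge\Delta(w)/9600$. ∎

**Proof of Theorem 6.** Put $L=d-1$ and let $R$ be large. By Bertrand's postulate, choose primes $p_j\in[\frac12R^{2^{-j}},R^{2^{-j}}]$ for $1\le j\le L$. Then $M_jp_j^2\le R$ for each $j$.

Behrend (1946) shows that, for $N\ge2$, the set $\{0,\dots,N\}$ has a subset of size at least $Ne^{-C\sqrt{\ln N}}$ with no nonconstant three-term progression. Lemma 4 therefore gives a set $P\subset\mathbb{R}^{d-1}$ with squared diameter at most $LR/4$ and
$$|P|\ge R^{1-2^{-L}}e^{-O_d(\sqrt{\ln R})}.$$
We can ensure $|P|\ge2m$ with $R=m^{1/(1-2^{-L})}e^{O_d(\sqrt{\ln m})}$.

Give each point of $P$ a last coordinate $\pm1/4$, and let $\mu$ be uniform on the result. Each squared distance increases by $0$ or $1/4$, so no answer depends on the signs. With probability at least $1/2$, the object $x$ is not among the landmarks. For some fixed signs, the error is therefore at least $1/4$ with probability at least $1/4$.

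The diameter is at most $\sqrt{dR}$, so after rescaling the error is at least $D/(4\sqrt{dR})$. The theorem follows because
$$\frac1{2(1-2^{-L})}=\frac12+\frac1{2^d-2}.\qquad∎$$
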